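# Tight Decomposition Functions Are Exact for Reaction–Diffusion Systems in Worst-Case Heterogeneous Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight decomposition function of a continuous-time system gives the smallest reachable set approximations available from mixed-monotonicity, yet these can be exponentially larger than the true reachable sets. In this work, we show that they are exact for the same dynamics once each state is allowed to diffuse in space. In every space dimension, we construct one family of smooth, time-independent diffusivities, one initial profile and one disturbance profile with the following property. For every locally Lipschitz vector field, and all hyperrectangles of initial states and disturbances, the closure of the range of the reaction–diffusion solution equals the hyperrectangle computed by the tight embedding system, for as long as the latter exists. The diffusivities are positive but not bounded away from zero, and their ratios can be taken arbitrarily close to one. We also show that every point of the hyperrectangle is approached in uniformly elliptic media on any smooth bounded domain, and with diffusivities arbitrarily close to one in high dimension. Exactness can fail if the diffusivities are constant, or if their contrast and the dimension are both bounded.

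## I. Introduction

A decomposition function splits a vector field into increasing and decreasing parts and defines a monotone embedding system with twice as many states [1], [2]. One trajectory of the embedding system encloses the reachable sets of the original system in hyperrectangles. Abate, Dutreix and Coogan [1] show that every locally Lipschitz system with disturbances has a *tight* decomposition function, whose hyperrectangles lie inside those of every other decomposition function. The underlying differential inequalities go back to Müller [3].

Tightness does not remove conservatism. The harmonic oscillator rotates a square rigidly, while its tight embedding system enlarges the square by $e^t$. This is the wrapping effect of interval analysis [4], [5]. It is usually treated as an artifact, to be reduced by state transformations or richer set representations [6], [7]. We ask instead whether the excess is real: is there a physical system, with the same local dynamics, that reaches the entire hyperrectangle?

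Reaction–diffusion systems are a natural candidate, because the bounds remain valid when each state diffuses at its own rate. Comparison theorems of this kind are due to Conway and Smoller [8] and Gardner [9]; see also [10]. The closest converse known to us is that of Chueh, Conley and Smoller [11], who show that distinct diffusion coefficients force *invariant* regions to be hyperrectangles. That result concerns the instant at which a solution leaves a set. It does not say whether one solution can keep pace with the bounds over an interval of time, during which diffusion smooths the solution and the reaction correlates its components. Diffusion is also known to cause instability [12] and blow-up [13], [14] for particular vector fields. To our knowledge, the reachable set over all diffusivities has not been determined for general nonlinear dynamics.

Our main result is that the closure of this set, over all space-dependent diffusivities, is the tight hyperrectangle. On $\mathbb{R}^N$, a single solution fills the hyperrectangle densely at every time for which the embedding trajectory exists. Moreover, the diffusivities and the normalized initial and disturbance profiles do not depend on the vector field. It follows that a system blows up in the supremum norm in some medium exactly when its tight embedding system does.

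The construction uses steeply graded diffusivities to transport all states at almost the same speed. Thin layers then shift the states relative to one another by geometrically decreasing amounts, so that contributions which would cancel originate at different places. The destabilizing effect of differential transport was observed in [15], and shifts are used to prevent cancellation in the Rudin–Shapiro construction [16].

Our second contribution concerns the media that are needed. Those of the main result are not uniformly elliptic. We show that any one point of the hyperrectangle is also approached on a given smooth bounded domain, and in almost homogeneous media of high dimension. For the harmonic oscillator, on the other hand, growth is only polynomial if the diffusivities are proportional to one another, or if they have bounded contrast on a fixed $\mathbb{R}^N$.

## II. Notation

We write $\preceq$ for the componentwise order and $[x,y]=\{z \mid x\preceq z\preceq y\}$ for a hyperrectangle. For $H=[x,y]\subset\mathbb{R}^n$, the map $\iota_H:[0,1]^n\to H$ is given by $\iota_H(\xi)_i=x_i+\xi_i(y_i-x_i)$. The componentwise projection onto $H$ is $\pi_H$.

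States and disturbances are measured in the maximum norm $|\cdot|$. Points in space are denoted $p\in\mathbb{R}^N$ and are measured in the Euclidean norm $\|\cdot\|$. Closure is denoted $\operatorname{cl}$, the outward normal derivative is $\partial_\nu$, and smooth means $C^\infty$.

## III. Preliminaries

Let $F:\mathbb{R}^n\times\mathcal W\to\mathbb{R}^n$ be locally Lipschitz, where $\mathcal W=[\underline w,\overline w]\subset\mathbb{R}^m$, and consider

$$\dot x=F(x,w),\qquad x(0)\in\mathcal X_0=[\underline x,\overline x]\subset\mathbb{R}^n. \tag{1}$$

Systems without disturbances correspond to a singleton $\mathcal W$. The embedding system of the tight decomposition function [1, Theorem 1] is

$$\dot\ell_i=\min_{\substack{y\in[\ell,r],\ y_i=\ell_i\\ z\in\mathcal W}}F_i(y,z),\qquad \dot r_i=\max_{\substack{y\in[\ell,r],\ y_i=r_i\\ z\in\mathcal W}}F_i(y,z). \tag{2}$$

Its right-hand side is locally Lipschitz, and it preserves $\ell\preceq r$ [1]. Let $[0,T^*)$ be the maximal interval of existence of the trajectory from $(\underline x,\overline x)$, and set

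$$B(t):=[\ell(t),r(t)].$$

If $T^*<\infty$, then $|(\ell(t),r(t))|\to\infty$ as $t\uparrow T^*$.

**Definition 1 (Medium).** Let $\Omega$ be $\mathbb{R}^N$ or a smooth bounded domain in $\mathbb{R}^N$. A *medium* on $\Omega$ is a family of smooth functions $a_1,\dots,a_n:\overline\Omega\to(0,\infty)$ such that each $a_i$ and $\nabla a_i$ is bounded. We write $\mathcal L_i v=\operatorname{div}(a_i\nabla v)$.

The reaction–diffusion system associated with (1) is

$$\partial_tu_i=\mathcal L_iu_i+F_i(u,w(t,p)),\qquad u(0,\cdot)=u^0, \tag{3}$$

with $\partial_\nu u_i=0$ on $\partial\Omega$. The data are *admissible* if $u^0:\overline\Omega\to\mathcal X_0$ and $w:[0,\infty)\times\overline\Omega\to\mathcal W$ are smooth.

A function on $[0,\tau]\times\overline\Omega$ is *regular* if it is bounded and continuous and, for $t>0$, is of class $C^{1,2}$ and satisfies the boundary condition. Solutions of (3) are required to be regular on compact time intervals. Such solutions exist for all time when $F$ is bounded and Lipschitz. This is standard on bounded domains, and follows on $\mathbb{R}^N$ by exhaustion and interior estimates [17].

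Given $\tau<T^*$, choose a compact hyperrectangle $Q$ containing $B(t)$ for all $t\le\tau$. The *truncation* $F(\pi_Q(x),\pi_{\mathcal W}(w))$ has the same embedding trajectory on $[0,\tau]$. Still denoting it by $F$, we have constants $L,M$ such that

$$|F|\le M,\qquad |F(x,w)-F(x',w')|\le L\big(|x-x'|+|w-w'|\big) \tag{4}$$

on $\mathbb{R}^n\times\mathbb{R}^m$.

A *weight with rate* $\lambda\geq 0$ is a smooth $\psi\ge1$ such that $\mathcal L_i\psi\le\lambda\psi$ for all $i$. We require that $\psi\to\infty$ at infinity if $\Omega=\mathbb{R}^N$, and that $\partial_\nu\psi>0$ if $\Omega$ is bounded. Every medium has a weight. On $\mathbb{R}^N$ one can take $1+\|p-c\|^2$ for any $c$, and this weight has rate $2N+1$ whenever

$$0<a_i\le1,\qquad\|\nabla a_i\|\le1. \tag{5}$$

We use the following form of the maximum principle.

**Proposition 1.** *Let $\psi$ be a weight with rate $\lambda$, and let $\eta\ge0$. Let $f_i^+,f_i^-$, $1\le i\le n$, be regular, and let $f^*$ be the pointwise maximum of these functions and $0$. Suppose that $f_i^\pm(0,\cdot)\le\eta\psi$, and that*

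$$(\partial_t-\mathcal L_i)f_i^\pm\le Lf^*+\eta\psi$$

*wherever $t>0$ and $f_i^\pm>0$. Then $f^*\le2\eta e^{(\lambda+L+1)t}\psi$.*

*Proof.* It suffices to treat $\eta>0$. Let $\beta$ denote the claimed bound, so that $(\partial_t-\mathcal L_i)\beta\ge(L+1)\beta$. The set $\{f^*\ge\beta\}$ is compact and does not meet $t=0$. If it is nonempty, take a point in it with the least time. At that point some $f_i^\pm$ satisfies $f_i^\pm=f^*=\beta$, and $f_i^\pm-\beta$ has a spatial maximum.

The point is not on $\partial\Omega$, where $\partial_\nu(f_i^\pm-\beta)<0$. Hence $(\partial_t-\mathcal L_i)(f_i^\pm-\beta)\ge0$ there. This contradicts $L\beta+\eta\psi<(L+1)\beta$. ∎

In particular, assume (4), let $u$ solve (3), and let $v$ be regular with

$$|v(0,\cdot)-u^0|\le\eta\psi,\qquad|\partial_tv_i-\mathcal L_iv_i-F_i(v,w)|\le\eta\psi\quad\text{for all }i. \tag{6}$$

Taking $f_i^\pm=\pm(u_i-v_i)$ gives

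$$|u-v|\le2\eta e^{(\lambda+L+1)t}\psi. \tag{7}$$

Since regular functions are bounded, the same argument shows that solutions are unique for every locally Lipschitz $F$.

The next proposition is the classical comparison theorem [8]–[10], written for the present setting.

**Proposition 2.** *In every medium and for all admissible data, the solution of (3) exists on $[0,T^*)$ and satisfies $u(t,p)\in B(t)$.*

*Proof.* Fix $\tau<T^*$ and let $u$ solve the truncated system on $[0,\tau]$. Put $f_i^+=u_i-r_i$, $f_i^-=\ell_i-u_i$ and $y=\pi_{B(t)}(u)$, so that $|u-y|=f^*$. Where $f_i^+>0$ we have $y_i=r_i$, and (2) gives

$$(\partial_t-\mathcal L_i)f_i^+\le F_i(u,w)-F_i(y,w)\le Lf^*.$$

The same inequality holds for $f_i^-$. Proposition 1 with $\eta=0$ shows that $u(t,p)\in B(t)\subseteq Q$. Thus $u$ also solves the original system. ∎

Consequently, we may assume (4) whenever a time $\tau<T^*$ has been fixed.

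## IV. Exactness of the Tight Embedding System

This section proves a converse to Proposition 2. We first reach the points of $B(\tau)$ with a transport system, and then reproduce the transport by diffusion.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. For a *step* $h\in\{1/4,1/5,1/6,\dots\}$ and an integer $K\ge0$, define

$$g_i(s)=h^3\sum_{k=1}^K\frac{i}{(n+1)^k}\,\chi\!\left(\frac{s-(k-1)h}{h^2}\right),\qquad b_i(s)=\frac1{1-g_i'(s)}. \tag{8}$$

We call the disjoint intervals $((k-1)h,(k-1)h+h^2)$, $1\le k\le K$, the *gates*. Outside the gates, $b_i=1$ for all $i$. Everywhere, $0\le g_i'\le2h$, and therefore $1\le b_i\le1+4h\le2$.

Fix also a countable set $\mathcal D$ of pairs of smooth, compactly supported functions

$$\xi:\mathbb{R}\to[0,1]^n,\qquad\zeta:\mathbb{R}^2\to[0,1]^m$$

that is uniformly dense among all continuous, compactly supported pairs of this kind. Neither $b_i$ nor $\mathcal D$ depends on $F$, $\mathcal X_0$ or $\mathcal W$.

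Now fix $\tau\in[0,T^*)$ and assume (4). Let $G$ be a mollification of $F$ at radius $h$, so that $|G|\le M$ and $|G-F|\le2Lh$. For $(\xi,\zeta)\in\mathcal D$, consider

$$\partial_tU_i=b_i(s)\,\partial_sU_i+G_i(U,\omega),\qquad U(0,\cdot)=\iota_{\mathcal X_0}\circ\xi,\qquad\omega=\iota_{\mathcal W}\circ\zeta. \tag{9}$$

This semilinear hyperbolic system has a unique smooth solution on $[0,\tau]\times\mathbb{R}$, by the method of characteristics. The characteristics of the $i$th equation are the curves

$$t+s-g_i(s)=\text{constant}, \tag{10}$$

and along them $dU_i/dt=G_i(U,\omega)$. Since the speeds are bounded and $\xi,\zeta$ have compact support, there is an $S$ such that

$$U(t,s)=\varphi(t)\quad\text{for }|s|\ge S,\qquad\text{where }\dot\varphi=G(\varphi,\underline w),\quad\varphi(0)=\underline x. \tag{11}$$

**Proposition 3.** *There is a constant $C$, depending only on $L$, $M$ and $\tau$, with the following property. Let $x\in B(\tau)$, let $h$ be a step, and put $K=\lfloor\tau/h\rfloor$ and $s_*=Kh-\tau\in(-h,0]$. Then for some $(\xi,\zeta)\in\mathcal D$, the solution of (9) satisfies*

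$$|U(\tau,s_*)-x|\le Ch.$$

*Proof.* We first trace $x$ backward in time, one component at a time. The functions $\ell,r$ are $M$-Lipschitz on $[0,\tau]$. By (2) and (4), their derivatives are $LM$-Lipschitz.

For $h\le t\le\tau$, consider the function $(y,z)\mapsto y_i+hF_i(y,z)$ on the connected set $B(t-h)\times\mathcal W$. At the optimizers in (2), it takes the values $(\ell_i+h\dot\ell_i)(t-h)$ and $(r_i+h\dot r_i)(t-h)$. These are within $LMh^2$ of $\ell_i(t)$ and $r_i(t)$, respectively. Its range is an interval, and so comes within $LMh^2$ of every point of $[\ell_i(t),r_i(t)]$.

Put $T=Kh$. Let $\sigma$ range over the words in the alphabet $\{1,\dots,n\}$ with length $|\sigma|\le K$, and write $\sigma i$ for $\sigma$ followed by $i$. Choose $x^\emptyset\in B(T)$ with $|x^\emptyset-x|\le Mh$. The preceding observation lets us choose, recursively, points $x^\sigma\in B(T-|\sigma|h)$ and $z^\sigma\in\mathcal W$ such that

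$$\big|x_i^\sigma-x_i^{\sigma i}-hF_i(x^{\sigma i},z^{\sigma i})\big|\le LMh^2\qquad(|\sigma|<K,\ 1\le i\le n). \tag{12}$$

We next place this tree in the $(t,s)$ plane. For $\sigma=i_1\cdots i_k$, let

$$o_\sigma=h^3\sum_{j=1}^k\frac{i_j}{(n+1)^j}\in[0,h^3),\qquad P_\sigma=(T-kh+o_\sigma,\ kh).$$

For $k\ge1$, define the segment

$$I_\sigma=\{(T+o_\sigma-s,\ s)\mid(k-1)h+h^2\le s\le kh\}.$$

This segment starts at $P_\sigma$, lasts for time $h-h^2$, and meets no gate. It is therefore a characteristic of *all* $n$ equations. By (8) and (10), the $i$th characteristic from $P_{\sigma i}$ follows $I_{\sigma i}$, crosses one gate in time at most $h^2$, and arrives at $P_\sigma$. All of these curves lie in $0\le t\le T$.

Distinct words of equal length have distinct offsets $o_\sigma$, by uniqueness of finite expansions in base $n+1$. Segments for words of different lengths occupy disjoint ranges of $s$. Hence the segments $I_\sigma$ are pairwise disjoint, and the points $T+o_\sigma$ with $|\sigma|=K$ are distinct. Continuous compactly supported profiles can take arbitrary prescribed values on these sets. By density, there is a pair $(\xi,\zeta)\in\mathcal D$ for which

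$$|\omega-z^\sigma|\le h\ \text{ on }I_\sigma\quad(|\sigma|\ge1),\qquad|U(0,T+o_\sigma)-x^\sigma|\le h\quad(|\sigma|=K). \tag{13}$$

It remains to estimate $e_k:=\max_{|\sigma|=k}|U(P_\sigma)-x^\sigma|$. There are no gates in $s\ge T$. For $|\sigma|=K$, a common characteristic therefore joins $(0,T+o_\sigma)$ to $P_\sigma=(o_\sigma,T)$. Thus $e_K\le(1+M)h$.

Let $|\sigma|=k<K$. On the common characteristic $I_{\sigma i}$ we have $|U-x^{\sigma i}|\le e_{k+1}+Mh$. By (4) and (13), it follows that

$$|G_i(U,\omega)-F_i(x^{\sigma i},z^{\sigma i})|\le L\big(e_{k+1}+(M+3)h\big)\quad\text{on }I_{\sigma i}.$$

Integrating along the $i$th characteristic from $P_{\sigma i}$ to $P_\sigma$ gives

$$\big|U_i(P_\sigma)-x_i^{\sigma i}-hF_i(x^{\sigma i},z^{\sigma i})\big|\le e_{k+1}+hL\big(e_{k+1}+(M+3)h\big)+2Mh^2.$$

This holds for every $i$. With (12), it yields

$$e_k\le(1+Lh)e_{k+1}+C_1h^2,\qquad C_1=2LM+3L+2M.$$

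Hence $e_0\le e^{L\tau}(1+M+C_1\tau)h$.

Finally, there are no gates in $s\le0$, so a common characteristic joins $P_\emptyset=(T,0)$ to $(\tau,s_*)$. It follows that $|U(\tau,s_*)-x|\le e_0+2Mh$. ∎

A diffusivity proportional to $\|p\|^2$ acts on slowly varying functions of $\log\|p\|$ approximately as a drift. We use this fact to turn (9) into a system of the form (3).

**Definition 2 (Cell).** A *type* is a tuple $(h,K,\xi,\zeta,\Lambda)$, where $h$ is a step, $K\ge0$ and $\Lambda\ge1$ are integers, and $(\xi,\zeta)\in\mathcal D$ vanishes for $|s|\ge\Lambda$. Given a type, choose a smooth positive function $\alpha$ on $\mathbb{R}^N$ that equals $\Lambda\|p\|^2/N$ for $e^{-\Lambda^2}\le\|p\|\le e^{\Lambda^2}$ and equals $1$ outside some ball. For $\rho>0$, put

$$s(p)=\frac1\Lambda\log\frac{\|p\|}\rho,\qquad a_i(p)=\rho^2\,\alpha(p/\rho)\,b_i(s(p)). \tag{14}$$

These diffusivities and the profiles $\xi(s(p))$ and $\zeta(t,s(p))$ form a *cell of radius $R$* if (5) holds, and if $a_i=\rho^2$ and $s(p)>\Lambda$ for $\|p\|\ge R/2$.

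The diffusivities and profiles extend smoothly to $p=0$, because $b_i$, $\xi$ and $\zeta$ are constant for sufficiently negative $s$. Moreover, $a_i(p)=\rho^2A_i(p/\rho)$, where $A_i$ is smooth, independent of $\rho$, and equal to $1$ outside a ball. Taking $\rho$ small therefore gives a cell of any type and any radius. In every cell, $a_i/a_j\le1+4h$.

**Proposition 4.** *Let $U$ solve (9) with parameters $h,K,\xi,\zeta$. For all sufficiently large $\Lambda$, the following holds in every cell of type $(h,K,\xi,\zeta,\Lambda)$ and radius $R$. The function $v(t,p)=U(t,s(p))$ is smooth and bounded on $[0,\tau]\times\mathbb{R}^N$, equals $\varphi(t)$ for $\|p\|\ge R/2$, and satisfies*

$$\big|\partial_tv_i-\mathcal L_iv_i-F_i\big(v,\omega(t,s(p))\big)\big|\le(2L+1)h. \tag{15}$$

*Proof.* Take $\Lambda>S$. By (11), $v=\varphi(t)$ near $p=0$ and for $\|p\|\ge R/2$, so $v$ is smooth and bounded. Write $q=\|p\|$. Where $|s(p)|<\Lambda$, we have $a_i=\Lambda q^2b_i/N$ and $\partial_qv_i=\partial_sU_i/(\Lambda q)$. Thus

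$$\mathcal L_iv_i=\frac{q^{1-N}}N\,\partial_q\big(q^Nb_i\,\partial_sU_i\big)=b_i\,\partial_sU_i+\frac1{N\Lambda}\,\partial_s(b_i\,\partial_sU_i).$$

The first and last expressions both vanish where $|s(p)|>S$, so they agree everywhere. By (9), the left side of (15) is at most

$$2Lh+\frac1{N\Lambda}\sup|\partial_s(b_i\,\partial_sU_i)|.$$

The supremum is finite by (11) and does not depend on $\Lambda$. ∎

There are only countably many types, so all of them can be placed in one medium. This gives the main result.

**Theorem 1.** *Fix $n,m,N\ge1$ and $\gamma>0$. There are a medium on $\mathbb{R}^N$, satisfying (5) and $a_i/a_j\le1+\gamma$ for all $i,j$, and smooth profiles*

$$\Xi:\mathbb{R}^N\to[0,1]^n,\qquad Z:[0,\infty)\times\mathbb{R}^N\to[0,1]^m$$

*with the following property. For every $\mathcal X_0$, $\mathcal W$ and locally Lipschitz $F$ as in (1), the solution of (3) with $u^0=\iota_{\mathcal X_0}\circ\Xi$ and $w=\iota_{\mathcal W}\circ Z$ satisfies*

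$$\operatorname{cl}\{u(t,p)\mid p\in\mathbb{R}^N\}=B(t)\qquad\text{for all }t\in[0,T^*). \tag{16}$$

*Proof.* List the types with $h\le\gamma/4$ in a sequence in which each occurs infinitely often. For $k\ge1$, take a cell of radius $1$ of the $k$th type, with scale $\rho_k$, and translate it to $c_k=(10\cdot2^k,0,\dots,0)$. On the unit ball about $c_k$, let $a_i$, $\Xi$ and $Z$ be the diffusivities and profiles of that cell.

Outside these balls, put $\Xi=0$ and $Z=0$. On $1\le\|p-c_k\|\le3$, let all $a_i$ equal one function that passes smoothly and monotonically from $\rho_k^2$ to $1$, with gradient of norm at most $1$. Elsewhere put $a_i=1$. The resulting functions are smooth and satisfy the stated bounds.

Now let $F$, $\mathcal X_0$ and $\mathcal W$ be given. Proposition 2 gives one inclusion in (16). For the other, fix $\tau<T^*$ and $x\in B(\tau)$, and assume (4). Let $h\le\gamma/4$ be a step and put $\eta=(2L+1)h$. Choose $K,\xi,\zeta$ by Proposition 3, and then $\Lambda$ by Proposition 4.

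Let $k$ be an index at which this type occurs. Let $v$ be the function of Proposition 4 translated to $c_k$, and let $\psi=1+\|p-c_k\|^2$. We verify (6).

Outside the unit balls about the points $c_j$, $j\ne k$, we have $v(0,\cdot)=u^0$, and (15) bounds the residual by $\eta$. Changing the diffusivities outside the $k$th unit ball has no effect on this bound, since $v$ is constant in space there.

On the unit balls with $j\ne k$, we have $v=\varphi(t)$. The initial error there is at most $|\overline x-\underline x|$, and the residual is at most $2M$. On these balls $\psi\ge4^k$. Since the type occurs infinitely often, we can choose $k$ so large that both errors are at most $\eta\psi$.

Thus (7) holds with $\lambda=2N+1$. Take a point $p_*$ of the $k$th cell at which the coordinate $s$ equals $s_*$. Then $\psi(p_*)\le2$, and

$$|u(\tau,p_*)-x|\le\big(4(2L+1)e^{(2N+L+2)\tau}+C\big)h.$$

The factor multiplying $h$ is independent of $h$, and so is $u$. Letting $h\to0$ shows that $x$ lies in the closure of the range of $u(\tau,\cdot)$. ∎

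Tests based on the tight embedding system are therefore necessary, as well as sufficient, for properties that are to hold in all media.

**Corollary 1.** *Fix $N\ge1$, and consider the solutions of (3) in all media on $\mathbb{R}^N$ with all admissible data.*

1. *The least of their maximal existence times is $T^*$, and it is attained.*
2. *For $t<T^*$, a closed set contains all of their values at time $t$ if and only if it contains $B(t)$.*
3. *They all exist globally and converge to a point $x^*$, uniformly in space, if and only if $T^*=\infty$ and $\ell(t),r(t)\to x^*$.*

*Proof.* By Proposition 2, every solution exists on $[0,T^*)$ and takes values in $B(t)$. The solution of Theorem 1 has range dense in $B(t)$, and it is unbounded as $t\uparrow T^*$ if $T^*<\infty$. All three statements follow. ∎

**Example 1.** Let $F(x)=Ax$ and $\mathcal X_0=[-1,1]^n$. Let $A^\sharp$ be obtained from $A$ by taking absolute values off the diagonal. Then (2) reduces to $\ell=-r$ and $\dot r=A^\sharp r$, so the solution of Theorem 1 satisfies

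$$\sup_p|u(t,p)|=\big\|e^{tA^\sharp}\big\|_{\infty\to\infty}\qquad\text{for all }t\ge0.$$

If instead $a_1=\dots=a_n$, then each component of $e^{-tA}u$ solves a scalar diffusion equation, and $u(t,p)\in e^{tA}\mathcal X_0$. An arbitrarily small relative difference between the diffusivities can thus produce the whole wrapping effect.

## V. Exactness in Uniformly Elliptic Media

The medium of Theorem 1 contains infinitely many cells, and its diffusivities have infimum zero. To approach one point at one time, a single cell is enough. In high dimension, the radial drift of the Laplacian can replace the graded diffusivity.

**Theorem 2.** *Let $\tau\in[0,T^*)$, $x\in B(\tau)$ and $\gamma>0$. In each of the following settings, there are a medium, admissible data and a point $p_*$ such that $|u(\tau,p_*)-x|\le\gamma$.*

1. *$\Omega$ is any prescribed smooth bounded domain, of any dimension $N\ge1$, and the medium is required to satisfy $a_i/a_j\le1+\gamma$.*
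2. *$\Omega=\mathbb{R}^N$ with $N$ sufficiently large, and the medium is required to satisfy $1\le a_i\le1+\gamma$, with $a_i=1$ outside a ball.*

*Proof.* Assume (4). Let $h\le\gamma/4$ be a step, put $\eta=(2L+1)h$, and take $U$ from Proposition 3.

In the first setting, fix a smooth $\psi\ge1$ on $\overline\Omega$ with $\partial_\nu\psi>0$. It is a weight with rate $\lambda=\sup(|\Delta\psi|+\|\nabla\psi\|)$ for every medium satisfying (5). After a translation, $\Omega$ contains a ball of some radius $R$ about the origin. Take the medium and data from a cell of radius $R$ as in Proposition 4.

The function $v$ is constant in space near $\partial\Omega$, so it is regular, and it satisfies (6). At a point with $s(p_*)=s_*$, estimate (7) gives

$$|u(\tau,p_*)-x|\le2\eta e^{(\lambda+L+1)\tau}\max\psi+Ch.$$

This is at most $\gamma$ for small $h$.

In the second setting, put

$$s(p)=\frac{\|p\|^2}{2N}-1,\qquad a_i(p)=b_i(s(p)),\qquad v(t,p)=U(t,s(p)).$$

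Take $u^0=v(0,\cdot)$ and $w(t,p)=\omega(t,s(p))$. The medium has the required properties. Since $\nabla s=p/N$, every smooth function $f$ of $s$ satisfies

$$\mathcal L_i(f\circ s)=b_if'+\frac{2(s+1)}N\,(b_if')'. \tag{17}$$

Let $\psi=s+2$. Because $b_i\le2$ and $b_i'$ has compact support, (17) shows that $\psi$ is a weight with rate $3$ for all large $N$. By (9), (11) and (17), condition (6) also holds for all large $N$.

Since $-1<s_*\le0$, there is a point with $s(p_*)=s_*$, and $\psi(p_*)\le2$. Hence

$$|u(\tau,p_*)-x|\le4\eta e^{(L+4)\tau}+Ch.$$

It suffices to choose first $h$ small and then $N$ large. ∎

Both constructions use diffusivities whose ratios vary in space. The first also uses a large contrast, and the second a large dimension. We next show that these features cannot simply be dropped.

**Proposition 5.** *Let $F(x)=(-x_2,x_1)$ and $\mathcal X_0=[-1,1]^2$, so that $B(t)=[-e^t,e^t]^2$. Let $u$ solve (3) with admissible data.*

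1. *If $a_i=\kappa_ia$ for constants $\kappa_1,\kappa_2>0$ and one function $a$, then $|u(t,p)|\le1+(1+\pi/2)t$.*
2. *If $\Omega=\mathbb{R}^N$ and $a_0\le a_i\le\kappa a_0$ for a constant $a_0>0$, then $|u(t,p)|\le C(N,\kappa)\,t^{N/4}$ for $t\ge1$.*

*Proof.* For the first statement, let $E(t)$ be the solution semigroup of $\partial_tv=\operatorname{div}(a\nabla v)$. It is a contraction in the supremum norm. Iterating Duhamel's formula gives an absolutely convergent expansion of $u_1(t)$ over paths that switch between the two components, as for the telegraph process [18]. A path that spends time $s$ in component $1$ contributes the operator $E_s:=E(\kappa_1s+\kappa_2(t-s))$.

The paths with $2k\ge2$ switches act on $u_1^0$, and those with $2k+1$ switches act on $u_2^0$. Their signed densities in $s$ are, respectively,

$$(-1)^k\frac{s^k(t-s)^{k-1}}{k!\,(k-1)!}\qquad\text{and}\qquad(-1)^{k+1}\frac{s^k(t-s)^k}{(k!)^2}.$$

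Summing over $k$, with $y=2\sqrt{s(t-s)}$, gives

$$u_1(t)=E(\kappa_1t)u_1^0-\int_0^tE_s\Big[\sqrt{\tfrac s{t-s}}\,J_1(y)\,u_1^0+J_0(y)\,u_2^0\Big]ds.$$

The Bessel functions satisfy $|J_0|,|J_1|\le1$, and $\int_0^t\sqrt{s/(t-s)}\,ds=\pi t/2$. This proves the bound for $u_1$, and $u_2$ is treated symmetrically.

For the second statement, rescale space so that $a_0=1$. Fix $t\ge1$ and $p_0$, and put

$$\mu(p)=e^{-\|p-p_0\|/\sqrt t},\qquad V(t')=\int(u_1^2+u_2^2)(t',p)\,\mu(p)\,dp.$$

The reaction terms cancel in $\dot V$. Integration by parts, justified by the local energy estimate for bounded solutions, gives

$$\dot V\le\sum_i\int a_i\Big(-2\|\nabla u_i\|^2+\frac2{\sqrt t}\,|u_i|\,\|\nabla u_i\|\Big)\mu\,dp\le\frac\kappa{2t}V.$$

Hence $V(t-1)\le C(N,\kappa)\,t^{N/2}$.

By Aronson's estimate [19], there is a constant $c=c(N,\kappa)$ such that, at each time $t'>0$, the heat kernel of $\mathcal L_i$ is at most $cH_{t'}$. Here $H_{t'}$ is the heat kernel of $c\Delta$. Iterating Duhamel's formula on $[t-1,t]$, and then using the Cauchy–Schwarz inequality, gives

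$$|u(t,p_0)|\le ce^c\big(H_1*|u(t-1,\cdot)|\big)(p_0)\le ce^c\Big(\int H_1(p)^2e^{\|p\|}dp\Big)^{1/2}V(t-1)^{1/2}.$$

The stated bound follows. ∎

## VI. Example: A Reversible Reaction

Mass-action kinetics for $A_1+A_2\rightleftharpoons A_3+A_4$, with unit rate constants, are given by

$$F_1=F_2=-F_3=-F_4=x_3x_4-x_1x_2. \tag{18}$$

Take $\mathcal X_0=[1/\beta,\beta]^4$ with $\beta>1$, a neighborhood of the equilibrium $(1,1,1,1)$. Solutions of (1) stay positive and conserve $x_1+x_3$ and $x_2+x_4$, so they never exceed $2\beta$. The same bound holds for (3) when all four diffusivities coincide.

Solutions of (3) also exist globally for arbitrary positive constant diffusivities, in every dimension [20], [21]. They do so on a bounded interval for bounded, uniformly elliptic diffusivities [22].

The hyperrectangle $B(t)$ is a cube $[\ell,r]^4$, where now $\ell$ and $r$ are scalars satisfying

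$$\dot\ell=\ell^2-\ell r,\qquad\dot r=r^2-\ell r.$$

The product $\ell r$ is constant and equal to $1$, so $\dot r=r^2-1$. The solution of Theorem 1 therefore satisfies

$$\operatorname{cl}\{u(t,p)\mid p\in\mathbb{R}^N\}=\big[\tanh(T^*-t),\ \coth(T^*-t)\big]^4,\qquad T^*=\frac12\log\frac{\beta+1}{\beta-1}.$$

Thus, in one fixed smooth medium on the line, with diffusivity ratios as close to one as desired, arbitrarily small uniform perturbations of the equilibrium blow up in finite time. For $\beta=1.01$, this happens at $T^*\approx2.65$, and no medium produces an earlier blow-up. The blow-up is that of the supremum norm; we do not claim that it occurs at a finite point.

On a bounded interval, every solution is global by [22]. Theorem 2 shows, however, that no bound on $[0,T^*]$ is independent of the medium.

## VII. Discussion and Conclusion

The tight decomposition function was introduced as the best among decomposition functions. Theorems 1 and 2 show that it is also the best among all closed enclosures, of any shape, that remain valid under arbitrary heterogeneous diffusion. A method that improves on (2), for instance through a change of coordinates or a conservation law, must therefore use a relation between the states that some medium destroys.

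These are worst-case statements. The profiles vary on very fine scales, the disturbance may depend on position, and the media have large contrast or large dimension. Proposition 5 shows that much smaller enclosures can hold in more restricted media. We have not determined the exact reachable set for constant diffusivities, or for a prescribed contrast in a fixed dimension.
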